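\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{ReLU Coresets via Peeling and Nets: A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of a neural network can be pruned by replacing its neurons with a coreset, a small weighted subset that preserves the sum of their activations. Tukan, Mualem and Maalouf construct such a coreset for ReLU by peeling the neurons with L\"owner ellipsoids and Carath\'eodory sets and then sampling. Their analysis rests on the general sensitivity sampling theorem, and hence on VC theory. We prove their theorem in about a page, using only the triangle inequality, a Chernoff-type estimate and a comparison of volumes. The idea is that for two normalized queries the activations differ by at most $2$ in total, however large the complexity measure $\mu$ is. One tail bound therefore serves at every scale. The proof also gives a better sample size: for $n$ points of rank $r$ in $\R^d$, the term $d\log(\mu r\log n)$ becomes $r$. We use the sampling scores of the original proof. The original pseudocode prints slightly different scores, for which we show that the stated bound can fail and give a corrected one.
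\end{abstract}

\section{Introduction and Background}

Trained networks are often much larger than their task requires, and pruning removes part of them to save memory and time. Coreset methods~\cite{baykal,mussay,TMM} come with a guarantee that relates the number of neurons kept to the error incurred. This paper gives a simpler proof of one such guarantee, the main theorem of Tukan, Mualem and Maalouf~\cite{TMM}.

\subsection{Coresets for Pruning}

\textbf{Coresets.} Identify each neuron of a layer with its vector of incoming weights, so that the layer is a set $P\subseteq\R^d$ of $n\ge2$ points. Write $z_+=\max\{z,0\}$ for the ReLU function. On an input $x$, called a \emph{query}, the total activation is
\[
f(x)=\sum_{p\in P}(p^Tx)_+ .
\]

\begin{definition}[Coreset for ReLU]\label{def:coreset}
Let $X\subseteq\R^d$ and $\eps\in(0,1)$. A subset $C\subseteq P$ with weights $u:C\to[0,\infty)$ is an \emph{$\eps$-coreset} for $(P,X,\mathrm{ReLU})$ if
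$\bigl|\sum_{q\in C}u(q)(q^Tx)_+-f(x)\bigr|\le\eps f(x)$ for every $x\in X$.
\end{definition}

\textbf{The known theorem.} The algorithm of~\cite{TMM} peels $P$ into shells $S_1,S_2,\dots$ and draws $m$ points, giving each point of $S_i$ probability proportional to $1/i$. Let $r$ be the affine dimension of $P$ and let $\mu$ be its complexity measure (Definition~\ref{def:mu}). The theorem says that a sample of size
\begin{equation}\label{eq:old}
m=O\!\left(\frac{\mu r^{3.5}\log n}{\eps^2}\Bigl(d\log(\mu r\log n)+\log\frac1\delta\Bigr)\right)
\end{equation}
suffices for an $\eps$-coreset for $(P,\R^d,\mathrm{ReLU})$ with probability at least $1-\delta$.

\textbf{The known proof.} It first shows that each shell is an $\ell_\infty$-coreset for matrix-valued $\ell_1$-regression, by placing the data between a polytope and a dilate of that polytope. It then bounds sensitivities by the peeling argument of Varadarajan and Xiao~\cite{VX}. The passage to all queries at once is delegated to the sensitivity sampling theorem of~\cite{BFL}. That theorem needs a bound on a VC dimension, and it builds on the relative approximation theorem of Li, Long and Srinivasan~\cite{LLS}.

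\subsection{Our contribution}

We derive the theorem from two short lemmas, both proved in full in Appendix~\ref{app:proofs}.
\begin{itemize}
\item[(i)] \textbf{The geometry is one scalar inequality.} No matrix-valued coreset or dilated polytope is needed.
\item[(ii)] \textbf{No sampling theorem is cited.} One tail bound and one union bound replace the sensitivity framework. We do not use VC dimension, symmetrization, contraction, Lewis weights or Gaussian processes.
\item[(iii)] \textbf{The bound is stronger.} With explicit constants, \eqref{eq:old} improves to
\begin{equation}\label{eq:new}
m=O\!\left(\frac{\mu r^{3.5}\log n}{\eps^2}\Bigl(r+\log\frac1\delta\Bigr)\right).
\end{equation}
\end{itemize}
We keep the peeling argument of~\cite{VX}. Our sampling lemma adapts a chaining argument that Temlyakov~\cite{Tem} used for $L_1$ norms, based on an inequality from~\cite{BLM}; see Section~\ref{sec:related}.

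\section{Method}

\subsection{Preliminaries}

\textbf{Notations.} For a nonempty finite set $Q$, $\rank(Q)$ is the dimension of its affine hull and $\conv(Q)$ is its convex hull. We put $r=\rank(P)\ge1$ and $k=\dim\spn(P)\le\min\{d,r+1\}$. Given a distribution $\pi$ that is positive on $P$, and independent draws $p_1,\dots,p_m$ from $\pi$, we write
\[
\hat f(x)=\frac1m\sum_{\ell=1}^m\frac{(p_\ell^Tx)_+}{\pi(p_\ell)} .
\]

\begin{definition}[Complexity measure~\cite{MSSW,TMM}]\label{def:mu}
For a query set $X\subseteq\R^d$, let $\mu=\mu(P,X)$ be the least number in $[0,\infty]$ such that $f(-x)\le\mu f(x)$ for every $x\in X$ with $f(x)>0$.
\end{definition}

The theorem of~\cite{TMM} has $X=\R^d$. A general $X$ also covers their discussion of queries whose last coordinate is fixed to $1$.

\subsection{The idea: a Lipschitz bound meets nonnegativity}

Scale the queries so that $f(x)\le1$. For two such queries $x,y$ and a random point $p\sim\pi$, consider
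\[
Y=\frac{(p^Tx)_+-(p^Ty)_+}{\pi(p)} .
\]
ReLU is $1$-Lipschitz, so $|Y|$ is at most the distance $b$ between $x$ and $y$ in a suitable norm. ReLU is nonnegative, so $\E|Y|\le f(x)+f(y)\le2$. Multiplying gives $\E Y^2\le2b$.

The normalized queries lie in a ball of radius proportional to $1+\mu$. Since the variance is linear in $b$ rather than quadratic, the sample size is linear in $\mu$. Since the variance also decreases with $b$, the errors along finer and finer nets form a geometric series, and no factor $\log(1/\eps)$ appears.

\subsection{The Pruning Scheme}\label{sec:scheme}

Algorithms~\ref{alg:shell} and~\ref{alg:main} restate the construction of~\cite{TMM}. The next two classical theorems show that its steps can be carried out. They play no further role in the proof.

\begin{theorem}[John~\cite{John}]\label{thm:john}
Let $Q$ be a finite set of rank $\rho\ge1$. Let $E$ be its L\"owner ellipsoid, that is, the ellipsoid of least volume in the affine hull of $Q$ that contains $Q$. If $c$ is the center of $E$, then $c+\frac1\rho(E-c)\subseteq\conv(Q)$.
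\end{theorem}

\begin{theorem}[Carath\'eodory~\cite{Cara}]\label{thm:cara}
If $Q$ has rank $\rho$, then every point of $\conv(Q)$ is a convex combination of at most $\rho+1$ points of $Q$.
\end{theorem}

\begin{algorithm}[ht]
\caption{$\textsc{Shell}(Q)$}\label{alg:shell}
\DontPrintSemicolon
\KwIn{A finite set $Q\subseteq\R^d$ of rank $\rho\ge1$}
Write the L\"owner ellipsoid of $Q$ as $\{c+\sum_{j=1}^\rho\lambda_ja_j:\|\lambda\|_2\le1\}$, where $a_1,\dots,a_\rho$ are its semi-axes\;
For each of the $2\rho$ points $c\pm a_j/\rho$, choose at most $\rho+1$ points of $Q$ whose convex hull contains it\;
\Return the set of all chosen points\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Coreset}(P,m)$}\label{alg:main}
\DontPrintSemicolon
\KwIn{A finite set $P\subseteq\R^d$ of rank $r\ge1$ and an integer $m\ge1$}
$Q_1:=P$, $i:=1$\;
\While{$Q_i\ne\emptyset$}{
$S_i:=\textsc{Shell}(Q_i)$ if $|Q_i|\ge2\rank(Q_i)^2>0$, and $S_i:=Q_i$ otherwise\;
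$s(p):=2r^{1.5}/i$ for all $p\in S_i$\;
$Q_{i+1}:=Q_i\setminus S_i$, $i:=i+1$\;
}
Draw $m$ points independently from $\pi(p):=s(p)/\sum_{q\in P}s(q)$\;
\Return the set $C$ of drawn points, where each draw of $p$ adds $1/(m\pi(p))$ to its weight $u(p)$\;
\end{algorithm}

\textbf{Overview of the algorithms.} The shells partition $P$. There are at most $n$ of them, and each has at most $2r(r+1)\le4r^2$ points. Hence
\begin{equation}\label{eq:pi}
\pi(p)=\frac1{iH}\quad\text{for }p\in S_i,\qquad\text{where}\quad H=\sum_i\frac{|S_i|}{i}\le4r^2(1+\ln n).
\end{equation}
The total activation of the output $(C,u)$ on a query $x$ is $\hat f(x)$. The analysis holds for every choice of axes and Carath\'eodory sets.

\textbf{On the scores.} The score $2r^{1.5}/i$ is the one derived in the proof in~\cite{TMM}, and the one written in the weighted version of their algorithm. Their unweighted pseudocode prints the rank of the current set $Q_i$ in place of $r$. The two agree until the rank drops. With the printed scores the bound~\eqref{eq:old} is false in general, so the theorem has to be read with the scores of its proof. Appendix~\ref{app:rank} gives a counterexample, together with a valid bound for the printed scores.

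\subsection{Analysis}

The first lemma says that a point in a late shell never carries a large share of the sum.

\begin{lemma}[Peeling]\label{lem:peel}
For every $p\in S_i$ and $x\in\R^d$,
\[
|p^Tx|\le\frac{r^{1.5}}{i}\sum_{q\in P}|q^Tx| .
\]
\end{lemma}

The second lemma holds for any sampling distribution.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\pi$ be a positive distribution on $P$, let $R>0$ and $\eps,\delta\in(0,1)$, and put
\[
K=\bigl\{x\in\R^d:\ f(x)\le1\ \text{ and }\ |p^Tx|\le R\,\pi(p)\text{ for all }p\in P\bigr\}.
\]
If $m\ge32R\eps^{-2}\bigl(3k+\ln(3/\delta)\bigr)$, then with probability at least $1-\delta$ we have $|\hat f(x)-f(x)|\le\eps$ for all $x\in K$.
\end{lemma}

Together they give the main result.

\begin{theorem}[ReLU $\eps$-coreset]\label{thm:main}
Let $P\subseteq\R^d$ be a set of $n\ge2$ points, with $r=\rank(P)$ and $k=\dim\spn(P)$. Let $X\subseteq\R^d$ satisfy $\mu=\mu(P,X)<\infty$, let $\eps,\delta\in(0,1)$, and let
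\[
m\ge\frac{128(1+\mu)\,r^{3.5}(1+\ln n)}{\eps^2}\Bigl(3k+\ln\frac3\delta\Bigr).
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\eps$-coreset for $(P,X,\mathrm{ReLU})$.
\end{theorem}

\textbf{Recovering the original statement.} Take $X=\R^d$. The bound~\eqref{eq:old} presupposes $\mu>0$. Then some $x$ has both $f(x)>0$ and $f(-x)>0$, and applying Definition~\ref{def:mu} to $x$ and $-x$ gives $\mu\ge1$. Thus $1+\mu\le2\mu$. Since $k\le r+1$ and $r\le d$, Theorem~\ref{thm:main} yields~\eqref{eq:new}, and therefore~\eqref{eq:old}.

\subsection{Extensions}

\textbf{Other scores.} Suppose that positive scores $\sigma(p)$ with sum $T$ satisfy $|p^Tx|\le\sigma(p)\sum_{q\in P}|q^Tx|$ for all $p$ and $x$. Sample from $\pi=\sigma/T$. The proof of Theorem~\ref{thm:main} applies with $R=(1+\mu)T$, so $32(1+\mu)T\eps^{-2}(3k+\ln(3/\delta))$ draws suffice. This is the usual sensitivity sampling bound without the logarithm of the total sensitivity.

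\textbf{Peeling without ellipsoids.} Discard the origin if it lies in $P$. Let $S_i\subseteq Q_i$ be a basis of $\spn(Q_i)$ whose parallelepiped has maximal volume; this is a barycentric spanner in the sense of~\cite{AK}. By Cramer's rule, every $p\in Q_i$ has coordinates in $[-1,1]$ in this basis, so $|p^Tx|\le\sum_{q\in S_i}|q^Tx|$. Summing over the first $i$ shells shows that $\sigma(p)=1/i$ is a valid score on $S_i$. Here $T\le k(1+\ln n)$, so for this modified algorithm the factor $r^{3.5}$ in~\eqref{eq:new} becomes $r$.

\section{Related work}\label{sec:related}

\textbf{Sensitivities and peeling.} Sensitivity sampling was introduced by Langberg and Schulman~\cite{LS}. Bounding sensitivities by repeatedly removing $\ell_\infty$-coresets is due to Varadarajan and Xiao~\cite{VX}, and the last step in our proof of Lemma~\ref{lem:peel} is their argument. The shell built from a L\"owner ellipsoid and Carath\'eodory sets, with distortion $O(r^{1.5})$, comes from~\cite{TWZBF,TMM}. Up to a factor of $2$, Lemma~\ref{lem:peel} is contained in~\cite{TMM}; we only shorten its proof.

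\textbf{Coresets for ReLU.} The complexity measure originates in~\cite{MSSW}. Mai, Musco and Rao~\cite{MMR} obtain size $\tilde O(\mu^2d/\eps^2)$ from symmetrization, the contraction principle and a moment bound for Lewis weights. Munteanu and Omlor~\cite{MO} obtain $\tilde O(\mu d/\eps^2)$ from Gaussian processes and dual Sudakov estimates. They already avoid the VC framework for ReLU while keeping the dependence on $\mu$ linear. Both results concern other sampling distributions and have a much better dependence on $d$ than Theorem~\ref{thm:main} at full rank. Both use heavier tools and carry a factor $\log(1/\eps)$, which~\eqref{eq:old} does not allow. Regularized losses are treated in~\cite{AMOP}. We know of no earlier proof of~\eqref{eq:old} for the peeling algorithm other than the one in~\cite{TMM}.

\textbf{Sampling discretization.} Chaining is classical. The closest precedent for Lemma~\ref{lem:sample} is Temlyakov's discretization of the $L_1$ norm~\cite[Proposition~3.1 and Theorem~3.1]{Tem}. He chains through nets in the uniform norm and bounds each link by an inequality of Bourgain, Lindenstrauss and Milman~\cite{BLM} for variables bounded in both $L_1$ and $L_\infty$. Our estimate~\eqref{eq:tail} is a version of that inequality, which we reprove. See~\cite{DKT} for a survey of this area. Our contribution is to run the argument on the one-sided set $K$, where $\mu$ enters the $L_\infty$ bound but not the $L_1$ bound. With geometrically decreasing tolerances, the plain volume estimate for nets is then enough.

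\section{Conclusions and Future Work}

The ReLU coreset theorem of~\cite{TMM} follows from a scalar inequality for each shell and a single tail bound applied along a sequence of nets. The argument also removes a logarithmic factor and the dependence on the ambient dimension.

\textbf{Future work.} Two questions remain: (i) whether an equally short argument can reach the nearly linear dependence on the dimension obtained in~\cite{MO}, and (ii) whether the argument extends without logarithmic loss to activations such as softplus, for which queries cannot be rescaled.

\appendix

\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:peel}}

\begin{proof}
Fix $x$ and let $M_\ell=\max_{q\in S_\ell}|q^Tx|$. We claim that $|p^Tx|\le r^{1.5}M_\ell$ for every $p\in Q_\ell$. This is clear if $S_\ell=Q_\ell$. Otherwise, let $\rho$, $c$ and $a_j$ be as in the call $\textsc{Shell}(Q_\ell)$. Both points $c\pm a_j/\rho$ lie in $\conv(S_\ell)$, so $|c^Tx|+|a_j^Tx|/\rho\le M_\ell$ for every $j$. Since $p$ lies in the ellipsoid, $p=c+\sum_j\lambda_ja_j$ with $\sum_j|\lambda_j|\le\sqrt\rho$. As $1\le\rho\le r$,
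\[
|p^Tx|\le|c^Tx|+\rho^{1.5}\bigl(M_\ell-|c^Tx|\bigr)\le r^{1.5}M_\ell .
\]
A point $p\in S_i$ belongs to each of $Q_1,\dots,Q_i$, and the shells are disjoint. Therefore
\[
i\,|p^Tx|\le r^{1.5}(M_1+\dots+M_i)\le r^{1.5}\sum_{q\in P}|q^Tx| . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}
Projecting $x$ orthogonally onto $\spn(P)$ changes none of the values $p^Tx$, so we work in this $k$-dimensional space. There $\|x\|=\max_{p\in P}|p^Tx|/\pi(p)$ is a norm, and $K$ contains $0$ and lies in the ball of radius $R$ around $0$. Put $h=\hat f-f$.

\smallskip
\textbf{One pair of queries.} Let $b>0$ and $0<\eta\le1$. For $x,y\in K$ with $\|x-y\|\le b$, we show that
\begin{equation}\label{eq:tail}
\Pr\bigl[\,|h(x)-h(y)|>\eta\,\bigr]\le2\exp\Bigl(-\frac{m\eta^2}{8b}\Bigr).
\end{equation}
The difference $h(x)-h(y)$ is the average of $m$ independent copies of $Y-\E Y$, where $Y=\bigl((p^Tx)_+-(p^Ty)_+\bigr)/\pi(p)$ and $p\sim\pi$. We have $|Y|\le b$ and $\E|Y|\le f(x)+f(y)\le2$, so $\E Y^2\le2b$. Take $\lambda=\pm\eta/(4b)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
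\[
\E e^{\lambda Y}\le1+\lambda\E Y+2b\lambda^2\le e^{\lambda\E Y+2b\lambda^2}.
\]
By independence and Markov's inequality, each of the two tails has probability at most $e^{m(2b\lambda^2-|\lambda|\eta)}=e^{-m\eta^2/(8b)}$. This proves~\eqref{eq:tail}.

\smallskip
\textbf{All queries.} Let $N_0=\{0\}$. For $j\ge1$, let $N_j$ be a maximal subset of $K$ with pairwise distances greater than $8^{-j}R$. The balls of radius $8^{-j}R/2$ around its points are disjoint and lie in a ball of radius $R+8^{-j}R/2$. Comparing volumes gives
\[
|N_j|\le(1+2\cdot8^j)^k\le e^{3jk}.
\]
For every $j\ge0$, each point of $K$ is within distance $8^{-j}R$ of $N_j$. So for $j\ge1$ we can assign to each $x\in N_j$ a parent $y\in N_{j-1}$ with $\|x-y\|\le8^{1-j}R$. These choices do not depend on the sample.

Call $x\in N_j$ \emph{bad} if $|h(x)-h(y)|>2^{-j}\eps$ for its parent $y$. By~\eqref{eq:tail}, the inequality $2^j\ge2j$ and the assumption on $m$, this has probability at most
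\[
2\exp\Bigl(-\frac{2^jm\eps^2}{64R}\Bigr)\le2\exp\Bigl(-\frac{jm\eps^2}{32R}\Bigr)\le2e^{-3jk}\Bigl(\frac\delta3\Bigr)^j .
\]
Hence the probability that some net has a bad point is at most $2\sum_{j\ge1}(\delta/3)^j\le\delta$.

Suppose that no point is bad. Following parents down to $0$, where $h(0)=0$, gives $|h|\le\sum_{j\ge1}2^{-j}\eps=\eps$ on every net. The union of the nets is dense in $K$ and $h$ is continuous, so $|h|\le\eps$ on $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $R=(1+\mu)r^{1.5}H$. By~\eqref{eq:pi}, $m$ satisfies the hypothesis of Lemma~\ref{lem:sample}. So with probability at least $1-\delta$ we have $|\hat f-f|\le\eps$ on $K$. Assume this event and let $x\in X$.

If $f(x)=0$, then every activation vanishes and $\hat f(x)=0$. Otherwise $\sum_{q\in P}|q^Tx|=f(x)+f(-x)\le(1+\mu)f(x)$. For every $i$ and $p\in S_i$, Lemma~\ref{lem:peel} and~\eqref{eq:pi} then give
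\[
|p^Tx|\le\frac{(1+\mu)r^{1.5}}{i}f(x)=R\,\pi(p)f(x).
\]
Thus $x/f(x)\in K$, and positive homogeneity yields $|\hat f(x)-f(x)|\le\eps f(x)$.
\end{proof}

\section{The Rank in the Scores -- Clarification}\label{app:rank}

This appendix is not needed for Theorem~\ref{thm:main}. It concerns the scores printed in the unweighted pseudocode of~\cite{TMM},
\[
s'(p)=2r_i^{1.5}/i\quad\text{for }p\in S_i,\qquad r_i=\max\{1,\rank(Q_i)\}.
\]
We take the maximum with $1$ so that a final single point does not get probability zero. Let $\pi'$ be the distribution proportional to $s'$.

\textbf{A valid bound.} Put $\gamma=(r/\min_ir_i)^{1.5}\le r^{1.5}$. Then $s/\gamma\le s'\le s$, so $\pi'\ge\pi/\gamma$. Replacing $R$ by $\gamma R$ in its proof shows that Theorem~\ref{thm:main} holds for $\pi'$ with $\gamma$ times as many samples. In particular, \eqref{eq:old} and~\eqref{eq:new} hold for the printed scores whenever the rank falls by at most a constant factor.

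\textbf{Some loss is necessary.} For $d=r$, $\mu=1$, $\eps=\delta=1/2$ and $n$ polynomial in $r$, the bound~\eqref{eq:old} is $O(r^{4.5}\log^2r)$. The next proposition shows that this many samples from $\pi'$ need not suffice. It uses the freedom to choose the axes and the Carath\'eodory sets. The procedure in~\cite{TMM} leaves these choices open; in particular, the objective of its linear program for Carath\'eodory sets is constant on the feasible region.

\begin{proposition}
For every large $r$ there are a set $P\subseteq\R^r$ of rank $r$, with $n=O(r^{3.5})$ and $\mu(P,\R^r)=1$, and a valid run of the peeling, with the following property. If $m=O(r^{4.5}\log^2r)$ points are drawn and weighted according to $\pi'$, then the probability of obtaining a $\frac12$-coreset tends to $0$ as $r\to\infty$.
\end{proposition}

\begin{proof}
\textbf{The points.} Let $e_1,\dots,e_r$ be the standard basis. Choose an orthonormal basis $a_1,\dots,a_r$ of the form $a_j=r^{-1/2}e_1+b_j$ with $b_j\perp e_1$. Let $L=\lceil r^{1.5}\rceil$, choose distinct $\theta_1,\dots,\theta_L\in[\frac13,\frac12]$, and put
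\[
w_i=\frac{e_1}{\theta_ir^{1.5}},\qquad y_{ij}=\frac{b_j}{(1-\theta_i)r},\qquad\text{so that}\qquad\frac{a_j}{r}=\theta_iw_i+(1-\theta_i)y_{ij}.
\]
The points $\pm y_{ij}$ are distinct and have Euclidean norm at most $2/r$. Let $T_{ij}$ be the $r$ vertices of a simplex in $e_1^\perp$ with centroid $y_{ij}$. Take these simplices so small that the sets $\pm T_{ij}$ are pairwise disjoint and lie in the open Euclidean unit ball. Let $A$ consist of $\lceil r^{1/4}\rceil$ points $\alpha e_1$ with $\frac12<\alpha<1$, and let $B$ consist of $r^2$ points $\beta e_1$ with $0<\beta<r^{-2}$.

Let $P$ consist of all the $e_l$, all the $w_i$, the sets $T_{ij}$, $A$ and $B$, and the negatives of all these points. Then $n=O(r^{3.5})$, and $\mu=1$ because $P=-P$.

\textbf{The run.} As long as $\pm B$ and all the $\pm e_l$ remain, the current set has rank $r$ and at least $2r^2$ points. Its L\"owner ellipsoid is the unit ball, since that ball contains $P$ and is the L\"owner ellipsoid of $\{\pm e_1,\dots,\pm e_r\}$. Use $a_1,\dots,a_r$ as its semi-axes.

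In round $i\le L$, choose the $r+1$ points $\pm(\{w_i\}\cup T_{ij})$ for $\pm a_j/r$. In round $L+1$, note that each $v=\pm a_j/r$ has $\|v\|_1<1$. It is therefore a convex combination, with positive coefficients, of $e_1$, $-e_1$ and the points $\sign(v_l)e_l$ with $l\ge2$ and $v_l\ne0$. Choose these at most $r+1$ points. Since the $a_j$ span $\R^r$, this round removes exactly the points $\pm e_1,\dots,\pm e_r$. Only $\pm A$ and $\pm B$ remain, and they are collinear.

\textbf{The failure.} Each $p\in A$ now has $s'(p)\le2/L\le2r^{-1.5}$, while the scores in $S_1$ alone sum to at least $4r^{3.5}$. So $\pi'(p)\le r^{-5}$, and the sample meets $A$ with probability at most $m|A|r^{-5}=o(1)$.

Consider the query $e_1$. The points outside $A$ contribute at most $1+3Lr^{-1.5}+1\le8$ to $f(e_1)$, so their contribution to $\hat f(e_1)$ has mean at most $8$. By Markov's inequality it is less than $|A|/4$ with probability $1-o(1)$. But $f(e_1)>|A|/2$. Hence $\hat f(e_1)<f(e_1)/2$ with probability $1-o(1)$.
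\end{proof}

\end{document}
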